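# When Does Competition Cure Braess's Paradox of Generative AI?

Claude

*Autonomous unpublished manuscript*

## Abstract

Taitler and Ben-Porat showed that a generative AI (GenAI) monopolist can draw users away from a human forum, stop retraining, and leave them worse off than if it had never entered. We ask whether this paradox survives competition among $n$ identical providers that commit simultaneously to training schemes. The answer depends on two numbers. The *payback period* $\kappa$ is the cost of one training, measured in rounds of whole-market income. The *lead time* $\ell$ is the number of rounds for which a new model beats a fully populated forum.

For $n\ge2$, sufficiently sensitive users and a long horizon, we prove a sharp threshold. If $\ell>n\kappa$, every symmetric equilibrium is socially beneficial, whatever the decay curve and the network effect. For $n=2$, so is every coarse correlated equilibrium. If $\ell<n\kappa$, there are instances in which every symmetric equilibrium is harmful. Thus a second provider can remove the paradox, and a third can restore it.

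For utility-maximizing users we also treat asymmetric equilibria for all $n\ge2$. If $\ell>(n+13)\kappa+4$, every Nash equilibrium benefits every user in every round after the first. If an abandoned forum is worthless and $\kappa$ is an integer, competition attains half the long-run welfare of an omniscient budget-balanced regulator, up to an additive $O(1/\kappa)$ term. The factor one half is tight for approximate coarse correlated equilibria.

## 1 Introduction

Generative AI (GenAI) services now answer many of the questions that people once posted on forums such as Stack Overflow. The two kinds of platform deteriorate for different reasons. A model becomes less useful as its training data ages, whereas a forum becomes less useful as its members leave.

Taitler and Ben-Porat (2024) discovered that these effects can combine into a trap. A fresh model attracts the forum's users. The emptied forum is then a poor alternative, so the provider keeps its traffic without paying for further training. Eventually users receive less than the forum alone would have given them. The authors named this *Braess's paradox of generative AI*, showed that the Price of Anarchy is unbounded, and proposed that a regulator cap the time between trainings.

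Their model has one provider, while the actual market has several. Follow-up work names competition between providers as a direction left open (Taitler and Ben-Porat, 2025; Taitler et al., 2025). Its effect is not obvious. A rival gives each provider a reason to train after the forum has collapsed, but it also divides the income that pays for training. This raises our research question: is the paradox a consequence of monopoly, and if so, how much competition removes it?

**Our contribution.** We retain the utilities, costs and softmax users of Taitler and Ben-Porat (2024), and let $n$ identical providers choose their training schemes simultaneously. Let $\kappa$ be the training cost divided by the per-round income of the whole market. Let $\ell$ be the number of rounds for which a new model is better than the forum at full strength. An equilibrium is *socially harmful* if expected welfare is lower than in a world without GenAI, and *socially beneficial* otherwise.

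**Theorem 1 (Threshold for the paradox).** *Fix $n\ge1$, $\kappa>0$ and an integer $\ell\ge1$, and consider instances with these values of $\kappa$ and $\ell$. The following statements hold for every finite user sensitivity $\beta\ge\beta_0$ and every horizon $T\ge T_0$, where $\beta_0$ and $T_0$ depend only on $n$ and the instance.*

1. *If $n\ge2$ and $\ell>n\kappa$, then in every instance every symmetric Nash equilibrium is socially beneficial. For $n=2$, so is every coarse correlated equilibrium.*
2. *If $n=1$ or $\ell<n\kappa$, there is an instance in which every symmetric Nash equilibrium is socially harmful.*

For $n=1,2,3,4,\dots$, the critical ratio $\ell/\kappa$ is therefore $\infty,2,3,4,\dots$. No reduction in training costs makes every monopoly safe, and the strongest guarantee comes from exactly two providers. The threshold does not depend on the shape of the decay or on the strength of the network effect. In particular, it holds when user dynamics have tipping points.

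Secondly, we compare competition with regulation. We take utility-maximizing users and a forum that is worthless once abandoned, which is the setting of the unbounded Price of Anarchy above. For integer $\kappa$ and every $n\ge2$, coarse correlated equilibria attain half the long-run welfare of a fully informed regulator that can spend the industry's entire income on training, up to an additive $O(1/\kappa)$ term (Theorem 3).

Thirdly, we study arbitrary Nash equilibria, which may be asymmetric and may vary over time. Suppose that users maximize utility and that a model is at least as good as an abandoned forum for more than $(n+13)\kappa+4$ rounds. Then competition itself enforces a cap: with probability one, some provider trains in every window of at least $(n+6)\kappa+2$ rounds before the last round. We also determine the worst-case tail of the freshest model's age, up to a shift that does not grow with $n$ (Theorem 4).

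### 1.1 Related Work

Our starting point is Taitler and Ben-Porat (2024). Later work on GenAI and human content platforms studies withholding answers (Taitler and Ben-Porat, 2025), trading data (Taitler et al., 2025), and routing questions to the forum (Fono et al., 2026). Each of these models has one GenAI provider. Work on competition between learning-based services examines data-driven marketplaces (Jagadeesan et al., 2023), platforms' choice of models (Wei et al., 2026), and the allocation of compute (Qiu et al., 2026). Our question concerns the timing of repeated training against an outside option that erodes with disuse.

The closest mathematical work is on timing games. When users maximize utility and the forum is irrelevant, our two-provider game is a discrete version of FlipIt (van Dijk et al., 2013). We borrow the idea of a periodic strategy with a random phase from that paper. With time reversed, the same special case with $n$ providers is a discrete version of the backrunning game of Mazorra et al. (2026). They show that its symmetric equilibrium is unique, has zero payoffs, and generates all of a player's moves from a single random draw. In both games the winner takes everything, and the scale $n\kappa$ is what zero profit suggests. We show that this scale governs welfare under softmax choice, arbitrary decay and an endogenous outside option, where profits need not vanish. For the winner-take-all case, we add bounds that hold in every window of every Nash equilibrium. Hao and Duan (2019) study a different competition over freshness, in which platforms interact through congestion.

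Finally, the benefit of limiting a contest to few participants, often two, is familiar from research tournaments (Taylor, 1995; Fullerton and McAfee, 1999). Comparing one more competitor with an optimal designer follows Bulow and Klemperer (1996). Our Price of Anarchy proof sums deviation inequalities in the manner of Roughgarden (2015), and Section 5 uses the systematic sampling of Madow (1949).

## 2 Model

**The ecosystem.** There are $T\ge2$ rounds, $n$ GenAI providers, and a non-strategic platform called Forum. Provider $i$ chooses a *training scheme* $\mathbf x^i\in\{0,1\}^T$ with $x^i_1=1$. Its *age* $\gamma^i_t$ is the number of rounds since its last training, and equals $0$ if it trains in round $t$. We write $A_t=\min_i\gamma^i_t$ for the age of the freshest model. A proportion $p^i_t$ of the users selects provider $i$, and $p_t=\sum_ip^i_t$. Initially, $p^i_1=p_1/n$.

An *instance* is a tuple $\langle r,c_m,c_{train},R^c,R^s,p_1\rangle$. We treat $n$, $T$ and the sensitivity $\beta$ as separate parameters. Throughout, $N=T-1$ and $z_+=\max\{z,0\}$.

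**GenAI providers.** A model of age $j$ gives its users utility $R^c(j)\ge0$, where $R^c$ is strictly decreasing. Provider $i$ has revenue
$$V^i=\frac1T\sum_{t=1}^T\left(rp^i_t-c_m-c_{train}x^i_t\right),$$
where $r>0$ is the income rate, $c_m$ is a maintenance cost, and $c_{train}>0$. The *payback period* is $\kappa=c_{train}/r$. Maximizing $V^i$ is equivalent to maximizing the *payoff*
$$\Pi^i=\sum_{t=1}^{N}p^i_{t+1}-\kappa\sum_{t=1}^Tx^i_t.$$

**Forum.** Forum's users receive utility $R^s(p_t)\ge0$, where $R^s$ is nonincreasing. We require no smoothness.

**User behavior.** Users respond to the previous round's utilities:
$$p^i_{t+1}=\frac{e^{\beta R^c(\gamma^i_t)}}{\sum_{j=1}^ne^{\beta R^c(\gamma^j_t)}+e^{\beta R^s(p_t)}}.$$
Welfare in round $t$ is $u_t=\sum_ip^i_tR^c(\gamma^i_t)+(1-p_t)R^s(p_t)$, and $U=\sum_{t=1}^Tu_t$. For $n=1$ this is the model of Taitler and Ben-Porat (2024).

**Assumptions.** As in their paper, $R^c(0)>R^s(0)>R^c(j)$ for some $j$. Hence the *lead time*
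$$\ell=\left|\{j\ge0:R^c(j)>R^s(0)\}\right|$$
is a positive integer.

**Equilibria.** Providers choose their entire schemes simultaneously and may randomize. A Nash equilibrium is *symmetric* if all providers use the same mixed strategy. Every finite symmetric game has such an equilibrium (Nash, 1951). A distribution over profiles is a *$\delta$-coarse correlated equilibrium* ($\delta$-CCE) if no provider can raise its expected revenue $V^i$ by more than $\delta$ by switching to a fixed scheme. A CCE is a $0$-CCE, and every Nash equilibrium is a CCE.

**Utility-maximizing users.** We write $\beta=\infty$ for the following rule. If $R^c(A_t)\ge R^s(p_t)$, users split equally in round $t+1$ among the providers of age $A_t$. Otherwise they all select Forum. Let
$$D=\left|\{j\ge0:R^c(j)\ge R^s(1)\}\right|.$$
Then $D\ge\ell$, and $D=\infty$ if $R^s(1)=0$.

Under this rule, $p_{t+1}=1$ if $A_t<D$, and $p_{t+1}=0$ otherwise. The cases $A_t=0$ and $A_t\ge D$ are immediate. If $0<A_t<D$, then $p_t=1$ by induction, and so $p_{t+1}=1$. Thus each round $t\le N$ carries a unit *prize*, which the freshest providers share if their age is below $D$.

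**Example 1.** Fix an integer $\ell\ge1$ and $\varepsilon\in(0,\frac12)$. Let $p_1=1$, $R^s(p)=1-p$, and
$$R^c(j)=\begin{cases}1+\varepsilon2^{-j}&j<\ell,\\ \frac12+\varepsilon2^{-j}&j\ge\ell.\end{cases}$$
The lead time is $\ell$. Take $\kappa=2$, $\ell=5$ and $\varepsilon=10^{-3}$, and let $\beta$ and $T$ be large. The proof of Theorem 1 shows that a monopolist almost never retrains, so users lose about half their welfare. With two providers, every equilibrium is beneficial. With any fixed $n\ge3$, every symmetric equilibrium is harmful again.

## 3 Training in Equilibrium

In this section we bound how outdated the providers' models become. Unless stated otherwise, $n\ge2$ and $0<\beta<\infty$. Put $w_j=e^{\beta R^c(j)}$ and $w^s=e^{\beta R^s(0)}$.

Given a distribution over profiles, let $\nu$ be the distribution of $\gamma^i_t$ for a uniformly random pair $(i,t)\in[n]\times[N]$. Let $\lambda=\nu(0)>0$ be the training rate. The sequence $\nu(j)$ is nonincreasing, because a round of age $j+1$ always follows a round of age $j$. Since market shares sum to at most one,
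$$\frac1{nN}\sum_i\mathbb E\,\Pi^i\le\frac1n-\kappa\lambda.\tag{1}$$

For a distribution $\rho$ over ages, define
$$H_\rho(j)=\mathbb E\,\frac{w_j}{w_j+w_{a_1}+\dots+w_{a_{n-1}}},$$
where $a_1,\dots,a_{n-1}$ are independent draws from $\rho$. This is the share of a model of age $j$ in a market without Forum. It is nonincreasing in $j$, and by symmetry
$$\sum_j\rho(j)H_\rho(j)=\frac1n.\tag{2}$$

Our first lemma turns the equilibrium conditions into a static inequality.

**Lemma 1.** *Consider a symmetric Nash equilibrium, or any CCE if $n=2$. For every $k\ge1$ and every nonincreasing distribution $\mu$ on $\{0,\dots,k-1\}$,*
$$\sum_j\mu(j)H_\nu(j)-\frac1n\le\kappa\big(\mu(0)-\lambda\big)+\frac{w^s}{w_{k-1}}+\frac\kappa N.$$

Forum enters only through its best possible utility. This is why we need no contraction property of the user dynamics.

**Theorem 2.** *Let $n\ge2$ and $0<\beta<\infty$. Fix an integer $\Delta>n\kappa$, and put $\theta=1-n\kappa/\Delta$ and $g=R^c(\Delta-1)-R^s(0)$. Define*
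$$\underline R=R^c(\Delta-1)-\frac2\beta\ln\frac{2n}\theta,\qquad \xi=\left(\frac{24n}{\theta^2}e^{-\beta g}+\frac{12\kappa}{\theta N}\right)^{1/n}.$$
*In every symmetric Nash equilibrium, and in every CCE if $n=2$,*
$$\nu\big(\{j:R^c(j)<\underline R\}\big)\le\xi.$$

**Proof sketch of Theorem 2.** Suppose that outdated models are common. Then a provider gains traffic by never being outdated. If the training rate is high, it can achieve this at no extra cost by spacing its trainings more evenly. If the rate is low, it must buy more trainings. The extra traffic and the extra cost are then both proportional to the shortfall in the rate, and the traffic dominates because $\Delta>n\kappa$. The full proof is in Appendix A. ∎

The next proposition gives the opposite bound. A provider with a $1/n$ share of the income can afford only one training per $n\kappa$ rounds, and independent providers cannot arrange to take turns.

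**Proposition 1.** *For every $n\ge1$, $\beta\in(0,\infty]$ and integer $k\ge1$, every symmetric Nash equilibrium satisfies*
$$\frac1T\sum_{t=1}^T\Pr[A_t\ge k]\ge\left(1-\frac k{n\kappa}-\frac kT\right)_+^n.$$

## 4 Social Impact

We now turn to welfare, using the benchmark of Taitler and Ben-Porat (2024).

**Definition 1.** A distribution over profiles is *socially beneficial* if $\mathbb E\,U\ge T\cdot R^s(0)$. Otherwise it is *socially harmful*.

**Corollary 1.** *Every equilibrium covered by Theorem 2 satisfies*
$$\frac{\mathbb E\,U}T\ge\underline R\left(1-3n\xi-\frac2T\right)_+.$$

If $g>0$, the right-hand side tends to $R^c(\Delta-1)$ as $\beta$ and $T$ grow. This gives the first part of Theorem 1. The second part follows by applying Proposition 1 to Example 1, with a separate argument for the monopolist. Appendix B contains both proofs.

### 4.1 Price of Anarchy

Suppose that $\beta=\infty$ and $R^s(1)=0$. A monopolist then never retrains, and its long-run welfare per round can be zero. This is the mechanism behind the unbounded Price of Anarchy of Taitler and Ben-Porat (2024).

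Their benchmark trains in every round, whatever the cost. Ours is a regulator that knows the instance and dictates every scheme, but cannot spend more on training than the industry's maximal income $rT$. It can order at most $T/\kappa$ trainings, so $A_t$ takes each value in at most $T/\kappa$ rounds. Since $u_t\le R^c(A_t)$, for integer $\kappa$ its welfare per round is at most
$$\mathrm{OPT}=\frac1\kappa\sum_{j=0}^{\kappa-1}R^c(j).$$
It approaches this value by having one provider train every $\kappa$ rounds. The monopolist's loss remains unbounded against this benchmark.

**Theorem 3.** *Let $n\ge2$, $\beta=\infty$ and $R^s(1)=0$, and let $\kappa$ be an integer. Every sequence of $\delta_T$-CCEs with $\delta_T\to0$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E\,U}T\ge\frac12\mathrm{OPT}-\frac{3R^c(0)}{2\kappa}.$$
*Conversely, for every such $n$ and $\kappa$ and every $\varepsilon\in(0,1)$, some instance with $R^s(1)=0$ has such a sequence with $\limsup_T\mathbb E\,U/T\le(\frac12+\varepsilon)\mathrm{OPT}$.*

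**Proof sketch of Theorem 3.** Each provider considers training about every $2\kappa$ rounds with a random phase. For $n\ge3$, the unknown equilibrium training rate cancels when we sum the resulting inequalities. What remains says that the freshest model is younger than $\kappa$ about half the time. The case $n=2$ is a direct computation. For tightness, two providers train simultaneously, which wastes half of the industry's spending. ∎

## 5 Competition as a Cap on Training Gaps

For $n\ge3$, Theorem 2 relies on symmetry, and it controls only averages over time. A regulatory cap is stronger, because it holds in every window. In this section we obtain such a guarantee for all Nash equilibria when users maximize utility.

**Theorem 4.** *Let $n\ge2$ and $\beta=\infty$, and suppose that $D>(n+13)\kappa+4$, which holds automatically if $R^s(1)=0$. In every Nash equilibrium, for every round $t\le N$ and every integer $k\ge1$,*
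$$\Pr[A_t\ge k]\le\left(1-\frac{k-6\kappa-2}{n\kappa}\right)_+^n.$$
*In particular, $A_t<(n+6)\kappa+2$ with probability one.*

By Proposition 1, this tail bound is tight for long horizons up to the shift $6\kappa+2$. Users in round $t\ge2$ are served by a model of age at most $A_{t-1}+1$, and $D\ge\ell$. We therefore obtain the following.

**Corollary 2.** *Let $n\ge2$, $\beta=\infty$ and $\ell>(n+13)\kappa+4$. In every Nash equilibrium, with probability one, every user receives more than $R^s(0)$ in every round $t\ge2$.*

### 5.1 Two Equilibrium Conditions

Fix a Nash equilibrium with $n\ge2$ and $\beta=\infty$. A *window* is an interval of rounds $J=[s,v]\subseteq[N]$. Let $f_{i,t}=\Pr[x^i_t=1]$ and $F_i(J)=\sum_{t\in J}f_{i,t}$. Let $S_i(J)$ be the probability that provider $i$ does not train in $J$. Put $S=\prod_iS_i$ and $S_{-i}=\prod_{j\ne i}S_j$. We abbreviate $S_i([s,v])$ to $S_i[s,v]$, and similarly for $S$, $S_{-i}$ and $F_i$.

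Let $h_{i,v}(s)$ be provider $i$'s expected prize in round $v$ if its last training up to $v$ is in round $s$. Set $h_{i,v}(0)=0$ and
$$d_i(s,v)=h_{i,v}(s)-h_{i,v}(s-1)\ge0.$$

**Lemma 2.** *For every provider $i$:*

*(a) If $d_i(s,v)>0$ and $S_i[s,v]>0$, then $i$ almost surely trains at most once in $[s,v]$.*

*(b) For every $t\in[2,N]$, the sum of $d_i(s,v)$ over all windows $[s,v]\ni t$ with $S_i[s,v]>0$ is at most $\kappa$.*

### 5.2 Windows Without Training

Call a window $J$ *quiet* if $S(J)>0$. Call it *sparse* if every provider almost surely trains at most once in $J$.

**Lemma 3.** *If $J$ is quiet and sparse and $|J|\le D$, then*
$$|J|\le\kappa\Big(\sum_iF_i(J)+6\Big)+2.$$

**Lemma 4.** *If $D>(n+13)\kappa+4$, then every quiet window is sparse and has length less than $(n+6)\kappa+2$.*

Lemma 3 says that a long quiet window attracts about one training per $\kappa$ rounds. Lemma 4 says that each provider supplies at most one of them. Appendix C proves Lemmas 2–4, and the theorem follows directly.

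**Proof of Theorem 4.** Suppose that $\Pr[A_t\ge k]>0$. Then $J=[t-k+1,t]$ is a quiet window, and $\Pr[A_t\ge k]=S(J)$. By Lemma 4, $J$ is sparse and shorter than $D$, so $S_i(J)=1-F_i(J)$. The arithmetic–geometric mean inequality and Lemma 3 give
$$S(J)\le\Big(1-\frac1n\sum_iF_i(J)\Big)^n\le\Big(1-\frac{k-6\kappa-2}{n\kappa}\Big)_+^n.\qquad∎$$

## 6 Discussion and Future Work

We asked whether competition removes Braess's paradox of generative AI. For symmetric equilibria with sensitive users and a long horizon, it does so in every instance when $n\ge2$ and $\ell>n\kappa$, and it fails in some instance when $\ell<n\kappa$. Checking this condition requires only the lead time, the payback period and the number of providers. It requires no estimate of user proportions or of how Forum deteriorates.

Several technical questions remain open. Theorem 1 does not cover the boundary $\ell=n\kappa$ for $n\ge2$. For asymmetric equilibria with $n\ge3$, our results assume utility-maximizing users and locate the threshold only within an additive $13\kappa+4$. We do not know whether it is exactly $n\kappa$ there.

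The model also has limits. Providers are identical and commit to their schemes in advance. If they can react to each other's releases, tacit collusion might restore the monopoly outcome. We also hold $n$ fixed, although competition may leave too little income to cover maintenance costs. Allowing entry and exit would show when a duopoly can sustain itself.

## References

J. Bulow and P. Klemperer. Auctions versus negotiations. *American Economic Review*, 86(1), 1996.

N. Fono, Y. Ziser, and O. Ben-Porat. From competition to collaboration: Designing sustainable mechanisms between LLMs and online forums. arXiv:2602.04572, 2026.

R. L. Fullerton and R. P. McAfee. Auctioning entry into tournaments. *Journal of Political Economy*, 107(3), 1999.

S. Hao and L. Duan. Regulating competition in age of information under network externalities. arXiv:1904.01841, 2019.

M. Jagadeesan, M. I. Jordan, and N. Haghtalab. Competition, alignment, and equilibria in digital marketplaces. In *AAAI*, 2023.

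W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20(3), 1949.

B. Mazorra, C. Schlegel, and A. Mamageishvili. Timing games: Probabilistic backrunning and spam. arXiv:2602.22032, 2026.

J. Nash. Non-cooperative games. *Annals of Mathematics*, 54(2), 1951.

T. Qiu, M. Jagadeesan, B. Laufer, and H. Heidari. Compute allocation under model-provider competition. arXiv:2612.04374, 2026.

T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), 2015.

B. Taitler and O. Ben-Porat. Braess's paradox of generative AI. arXiv:2409.05506, 2024.

B. Taitler and O. Ben-Porat. Selective response strategies for GenAI. arXiv:2502.00729, 2025.

B. Taitler, O. Madmon, M. Tennenholtz, and O. Ben-Porat. Data sharing with a generative AI competitor. arXiv:2505.12386, 2025.

C. R. Taylor. Digging for golden carrots: An analysis of research tournaments. *American Economic Review*, 85(4), 1995.

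M. van Dijk, A. Juels, A. Oprea, and R. L. Rivest. FlipIt: The game of "stealthy takeover". *Journal of Cryptology*, 26:655–713, 2013.

X. Wei, M. Shi, and X. Zhang. Market games for generative models: Equilibria, welfare, and strategic entry. arXiv:2602.17787, 2026.

## A Proofs Omitted from Section 3

Let $\mu_m$ be the uniform distribution on $\{0,\dots,m-1\}$. Every nonincreasing distribution on $\{0,\dots,k-1\}$ is a mixture of $\mu_1,\dots,\mu_k$.

The *random $m$-cyclic scheme* draws $\phi\sim\mu_m$ and trains in round $1$ and in all rounds $t\le N$ with $t\equiv\phi\pmod m$. In expectation it trains at most $1+N/m$ times. Its age in round $t\le N$ is at most $(t-\phi)\bmod m$, which has distribution $\mu_m$ and is independent of the rivals' schemes.

We also use the fact that $\rho\mapsto H_\rho(j)$ is convex. Indeed, the identity $1/z=\int_0^\infty e^{-sz}\,ds$ gives
$$H_\rho(j)=\int_0^\infty w_je^{-sw_j}\Big(\sum_a\rho(a)e^{-sw_a}\Big)^{n-1}ds.$$

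**Proof of Lemma 1.** Both sides are affine in $\mu$, so we may assume that $\mu=\mu_m$ with $m\le k$. Let provider $i$ deviate to the random $m$-cyclic scheme.

Fix $t\le N$, and put $j=(t-\phi)\bmod m$ and $Z=\sum_{i'\ne i}w_{\gamma^{i'}_t}$. However the deviation changes the proportions, Forum's softmax weight is at most $w^s$. Hence
$$p^i_{t+1}\ge\frac{w_j}{w_j+Z+w^s}\ge\frac{w_j}{w_j+Z}-\frac{w^s}{w_{k-1}}.$$

For fixed $j$, we claim that the average of $\mathbb E[w_j/(w_j+Z)]$ over $i$ and $t$ is at least $H_\nu(j)$. If $n=2$, the two are equal by the definition of $\nu$. In a symmetric Nash equilibrium, the rivals' ages in round $t$ are independent with a common distribution $\nu_t$. The $\nu_t$ average to $\nu$, so the claim follows from convexity.

The deviation payoff per round, averaged over providers, is therefore at least
$$\sum_j\mu_m(j)H_\nu(j)-\frac{w^s}{w_{k-1}}-\frac\kappa m-\frac\kappa N.$$
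By the equilibrium condition and (1), this is at most $1/n-\kappa\lambda$. ∎

**Proof of Theorem 2.** Put $\varepsilon=\theta/(2n)$ and $H=H_\nu$. Call an age $j$ *stale* if $R^c(j)<\underline R$, or equivalently if $w_j<\varepsilon^2w_{\Delta-1}$. Let $q$ be the $\nu$-probability of the stale ages. We may assume that $q>0$.

Let $k$ be the smallest age with $w_k<\varepsilon w_{\Delta-1}$. Then $k\ge\Delta$ and $w_{k-1}\ge\varepsilon w_{\Delta-1}$. Every stale $j$ satisfies $j\ge k$ and $w_j<\varepsilon w_{k-1}$. The last two terms in Lemma 1 sum to at most
$$\eta=\frac{e^{-\beta g}}\varepsilon+\frac\kappa N.$$
We bound the following quantity from both sides:
$$G=\sum_{j\ge k}\nu(j)\big(H(k-1)-H(j)\big).$$

*Step 1: A lower bound.* Draw $n$ ages independently from $\nu$. Then $G$ is the expected increase in the first provider's share when its age is truncated at $k-1$. The increase is never negative. With probability $q^n$ all ages are stale. Conditional on this event, the first provider's expected share rises from $1/n$ to at least
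$$\frac1{1+(n-1)\varepsilon}\ge\frac{2n}{3n-1}\ge\frac1n+\frac14.$$
Thus $G\ge q^n/4$.

For the upper bound, let $\mu$ be any distribution on $\{0,\dots,k-1\}$ with $\mu(j)\ge\nu(j)$ for all $j<k$. It arises from $\nu$ by moving the mass of the ages $j\ge k$ to ages below $k$. By (2) and the monotonicity of $H$,
$$G\le\sum_j\mu(j)H(j)-\frac1n.\tag{3}$$

*Step 2: The case $\lambda k\ge1$.* For $j<k$, set $\mu(j)=(1-s)\nu(j)+s\lambda$. The total mass is below $1$ at $s=0$ and at least $1$ at $s=1$, so some $s\in[0,1]$ makes $\mu$ a distribution. It is nonincreasing, it is at least $\nu$ on the ages below $k$, and $\mu(0)=\lambda$. Lemma 1 and (3) give $G\le\eta$.

*Step 3: The case $\lambda k<1$.* Let $y=1-\lambda k$. For $j<k$ we have $\mu_k(j)>\lambda\ge\nu(j)$, so Lemma 1 and (3) give
$$G\le\frac1k\sum_{j<k}H(j)-\frac1n\le\frac{y\kappa}k+\eta.\tag{4}$$

We next bound the middle term from below. Let $\rho_z$ be the mixture that follows $\mu_k$ with probability $1-z$ and equals $k$ with probability $z$. Define
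$$\Psi(z)=\frac1k\sum_{j<k}H_{\rho_z}(j).$$
Since $\nu(j)\le\lambda=\rho_y(j)$ for $j<k$, ages drawn from $\nu$ are stochastically at least as old as ages drawn from $\rho_y$. Older rivals leave a larger share, so $\frac1k\sum_{j<k}H(j)\ge\Psi(y)$.

The function $\Psi$ is a convex polynomial, and $\Psi(0)=1/n$ by (2). To compute its derivative, consider one provider of age $k$ and $n-1$ providers with independent ages from $\mu_k$. Each of the latter has expected share $\alpha=(1-H_{\mu_k}(k))/(n-1)$. Hence
$$\Psi'(0)=(n-1)\Big(\alpha-\frac1n\Big)=\frac1n-H_{\mu_k}(k).$$

In this market the provider of age $k$ has the smallest weight, so its share is always at most $1/n$. With probability $\Delta/k$, its first rival has age below $\Delta$, and then its share is at most $\varepsilon$. Therefore
$$\Psi'(0)\ge\frac\Delta k\Big(\frac1n-\varepsilon\Big)=\frac1k\Big(\kappa+\frac{\theta\Delta}{2n}\Big)\ge\frac\kappa k\Big(1+\frac\theta2\Big).$$
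By convexity, the middle term of (4) is at least $(1+\theta/2)\,y\kappa/k$. Comparing with the right-hand side of (4) gives $y\kappa/k\le2\eta/\theta$. Hence $G\le3\eta/\theta$.

In both cases, $q^n\le4G\le12\eta/\theta=\xi^n$. ∎

**Proof of Proposition 1.** Never retraining yields a payoff of at least $-\kappa$. By symmetry, a provider's expected traffic $\mathbb E\sum_{t\le N}p^i_{t+1}$ is at most $N/n$. So in equilibrium it trains at most $1+N/(n\kappa)$ times in expectation.

Each training accounts for at most $k$ rounds of age below $k$. Therefore
$$\frac1T\sum_{t=1}^T\Pr[\gamma^i_t\ge k]\ge1-\frac k{n\kappa}-\frac kT.$$
Independence and symmetry give $\Pr[A_t\ge k]=\Pr[\gamma^i_t\ge k]^n$. Jensen's inequality completes the proof. ∎

## B Proofs Omitted from Section 4

**Proof of Corollary 1.** Utilities are nonnegative, so we may assume that $\underline R>0$ and $3n\xi+2/T<1$.

Call a round $t\le N$ *good* if no provider's age is stale. By Theorem 2, the expected number of rounds in $[N]$ that are not good is at most $n\xi T$. Hence, in expectation, at least $T-2-2n\xi T$ rounds $t\in[2,N]$ have both $t-1$ and $t$ good. In each such round,
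$$1-p_t\le\frac{w^s}{(\theta/2n)^2\,w_{\Delta-1}}=\frac{4n^2}{\theta^2}e^{-\beta g}\le n\xi^n\le n\xi,$$
and so $u_t\ge(1-n\xi)\underline R$. Multiplying the two bounds proves the claim. ∎

**Proof of Theorem 1.** For the first part, apply Corollary 1 with $\Delta=\ell$. Then $\theta>0$ and $g>0$. As $\min\{\beta,T\}\to\infty$, we have $\xi\to0$ and $\underline R\to R^c(\ell-1)>R^s(0)$.

For the second part, take the instance of Example 1 with $r=1$ and $c_{train}=\kappa$. If $p_t\ge\frac12$, then $R^s(p_t)\le\frac12$ is below every provider's utility, so $p_{t+1}\ge\frac12$. Thus Forum's utility never exceeds $\frac12$. It follows that $u_t\le1+\varepsilon$ always, and that $u_t\le\frac12+\varepsilon$ when $A_t\ge\ell$. Writing $z=\frac1T\sum_t\Pr[A_t\ge\ell]$, we obtain
$$\mathbb E\,U/T\le1+\varepsilon-z/2.$$
Since $R^s(0)=1$, the equilibrium is harmful whenever $z>2\varepsilon$.

If $\ell<n\kappa$, choose $\varepsilon$ with $2\varepsilon<(1-\ell/(n\kappa))^n$. Proposition 1 then gives $z>2\varepsilon$ for every $\beta$ and all large $T$.

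If $n=1$, take any $\varepsilon\in(0,\frac12)$ and $\beta\ge6$. Whenever $p_t\ge\frac34$, the provider's utility exceeds Forum's by at least $\frac14$, so $p_{t+1}\ge1-e^{-\beta/4}\ge\frac34$. By induction this holds in all rounds under every scheme. Retraining can therefore add at most $Te^{-\beta/4}$ to total traffic, and an optimal scheme trains at most $1+Te^{-\beta/4}/\kappa$ times. Hence
$$z\ge1-\frac\ell T-\frac{\ell e^{-\beta/4}}\kappa,$$
which exceeds $2\varepsilon$ for large $\beta$ and $T$. ∎

**Proof of Theorem 3.** Here $D=\infty$, so every prize is awarded. The lower bound is trivial for $\kappa=1$, so assume $\kappa\ge2$ in Steps 1–3. All $o(1)$ terms refer to $T\to\infty$.

Let $t$ be uniform in $[N]$, and put $A=A_t$. As with $\nu$, the sequence $\Pr[A=j]$ is nonincreasing. We first show that
$$\Pr[A<\kappa]\ge\frac12-\frac1\kappa-o(1).\tag{5}$$

*Step 1: Inequality (5) for $n\ge3$.* Let $M_j$ be the number of providers of age below $j$ in round $t$. Then $\mathbb E\,M_j\le n\lambda j$, and $M_j=0$ exactly when $A\ge j$.

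A deviator of age below $j$ wins the whole prize if none of its rivals has age below $j$. The number of providers whose rivals satisfy this condition is $n$ if $M_j=0$, one if $M_j=1$, and zero otherwise. In all cases it is at least $(n-2)\mathbf 1[M_j=0]+2-M_j$.

Let each provider separately deviate to the random $k$-cyclic scheme with $k=2\kappa-1$. Summing the equilibrium conditions and using (1) gives
$$\frac1k\sum_{j=1}^k\Big((n-2)\Pr[A\ge j]+2-n\lambda j\Big)-\frac{n\kappa}k\le1-n\lambda\kappa+o(1).$$
The average of $j$ over $[k]$ is $\kappa$, so the terms involving $\lambda$ cancel. The sequence $\Pr[A\ge j]$ is convex, so its average over $[k]$ is at least $\Pr[A\ge\kappa]$. Thus
$$\Pr[A\ge\kappa]\le\frac{(n-2)\kappa+1}{(n-2)(2\kappa-1)}+o(1)\le\frac{\kappa+1}{2\kappa-1}+o(1),$$
which implies (5).

*Step 2: Inequality (5) for $n=2$.* Let each provider separately deviate to the random $k$-cyclic scheme with $k=2\kappa+1$. Averaging the two conditions and using (1) gives
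$$\frac1k\sum_{j<k}\Big(\sum_{a>j}\nu(a)+\frac{\nu(j)}2\Big)-\frac\kappa k-\frac12+\kappa\nu(0)\le o(1).$$
The left-hand side is affine in $\nu$. At $\nu=\mu_m$ it equals
$$\Big(1-\frac mk\Big)\Big(\frac\kappa m-\frac12\Big)\ \text{ if }m<k,\qquad\Big(1-\frac km\Big)\Big(\frac12-\frac\kappa k\Big)\ \text{ if }m\ge k.$$
The first value is nonnegative, and the second equals $\frac1{2k}\sum_{j\ge k}\mu_m(j)$. Since $\nu$ is a mixture of the $\mu_m$, we get $\sum_{j\ge k}\nu(j)=o(1)$. As $\nu$ is nonincreasing,
$$\Pr[A<\kappa]\ge\sum_{j<\kappa}\nu(j)\ge\frac\kappa{2\kappa+1}-o(1),$$
which implies (5).

*Step 3: Welfare.* We have $u_{t+1}\ge R^c(A_t+1)$. Both $\Pr[A=j]$ and $R^c(j+1)$ are nonincreasing in $j$, so Chebyshev's sum inequality yields
$$\frac{\mathbb E\,U}N\ge\sum_{j<\kappa}\Pr[A=j]\,R^c(j+1)\ge\Pr[A<\kappa]\Big(\mathrm{OPT}-\frac{R^c(0)}\kappa\Big).$$
The lower bound follows from (5) and $\mathrm{OPT}\le R^c(0)$.

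*Step 4: Tightness.* Let $R^s(p)=1-p$ and $R^c(j)=\mathbf 1[j<\kappa]+\varepsilon2^{-j}$, so that $\mathrm{OPT}\ge1$. Providers 1 and 2 follow the random $2\kappa$-cyclic scheme with a common phase, and the others never retrain.

After the first $2\kappa$ rounds, providers 1 and 2 each receive half of every prize, and they each spend $\frac12$ per round on average. Hence every provider's expected payoff is at least $-O(\kappa)$.

Any deviator faces at least one rival that follows the random cycle. The deviator's initial training wins at most $2\kappa$ prizes. A later training, in round $t$, wins an expected prize of at most $1-(j+\frac12)/(2\kappa)$ in round $t+j$ for $j<2\kappa$, and nothing afterwards. These bounds sum to $\kappa$, which is the cost of that training. So every deviation has expected payoff $O(\kappa)$, and the distribution is an $O(1/T)$-CCE.

After the first $2\kappa$ rounds, the age of the model that users consult is uniform on $\{0,\dots,2\kappa-1\}$, apart from boundary rounds. Hence $\mathbb E\,U/T\le\frac12+\varepsilon+o(1)$. ∎

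## C Proofs Omitted from Section 5

**Proof of Lemma 2.** A provider's last training up to $v$ is in round $s$ or later exactly when it trains in $[s,v]$. Telescoping the $d_i(s,v)$ therefore gives
$$\mathbb E\,\Pi^i=\sum_{1\le s\le v\le N}d_i(s,v)\big(1-S_i[s,v]\big)-\kappa\sum_tf_{i,t}.\tag{6}$$
The coefficients $d_i$ depend only on the rivals' strategies, so (6) also applies to any deviation of $i$.

Given nonnegative numbers $f_1=1,f_2,\dots,f_T$, *systematic sampling* works as follows. Let $C_t=\sum_{s\le t}f_s$, draw $\phi$ uniformly from $[0,1)$, and train in round $t$ if $[C_{t-1},C_t)$ meets $\phi+\mathbb Z$. This strategy trains in $[s,v]$ with probability $\min\{1,f_s+\dots+f_v\}$. Its expected number of trainings is at most $\sum_tf_t$.

For (a), apply systematic sampling to $f_t=f_{i,t}$. The union bound gives $1-S_i[s,v]\le\min\{1,F_i[s,v]\}$ for every window. The deviation is not profitable, so by (6) equality holds whenever $d_i(s,v)>0$. If also $S_i[s,v]>0$, then
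$$F_i[s,v]=1-S_i[s,v]<1.$$
The expected number of trainings in $[s,v]$ thus equals the probability of at least one. So two trainings have probability zero.

For (b), increase $f_t$ by a sufficiently small $\varepsilon>0$ before sampling. Every window $[s,v]\ni t$ with $d_i(s,v)>0$ and $S_i[s,v]>0$ has $F_i[s,v]<1$, so its term in (6) rises by $\varepsilon\,d_i(s,v)$. No other window's term falls, and the cost rises by at most $\varepsilon\kappa$. The claim follows because this deviation is not profitable. ∎

**Proof of Lemma 3.** Write $J=[a,b]$, and note that $a\ge2$ because $J$ is quiet. Let $m_{i,v}$ be the earliest round that, with positive probability, is provider $i$'s last training up to $v$. Then $S_i[s,v]>0$ exactly when $s>m_{i,v}$. In particular, $m_{i,v}<a$ for $v\in J$.

Put $\pi_{i,v}=h_{i,v}(m_{i,v})$. Telescoping in Lemma 2(b) gives
$$\sum_{v=t}^b\big(h_{i,v}(t)-\pi_{i,v}\big)\le\kappa\qquad\text{for all }t\in J.\tag{7}$$

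*Step 1: The wait for a training is short.* Let $\sigma_{i,v}$ be $i$'s prize in round $v$ if every provider $j$ last trained in round $m_{j,v}$. Then $\sum_i\sigma_{i,v}\le1$. If $i$ last trained in round $m_{i,v}$, its prize is almost surely at most $\sigma_{i,v}$, and it is zero if a rival trains in $[a,v]$. Hence
$$\pi_{i,v}\le\sigma_{i,v}\,S_{-i}[a,v].\tag{8}$$
For $a\le t\le v\le b$ we have $v-t<D$, so $h_{i,v}(t)\ge S_{-i}[t,v]$. Together with (8), this gives $h_{i,v}(t)-\pi_{i,v}\ge(1-\sigma_{i,v})\,S[t,v]$. Summing (7) over providers yields
$$\sum_{v=t}^bS[t,v]\le\frac{n\kappa}{n-1}\le2\kappa\qquad\text{for all }t\in J.\tag{9}$$

*Step 2: The wait for a second training is short.* Since $J$ is sparse, $S_i=1-F_i$ on its subwindows. The probability that exactly one provider trains in $[a,v]$ is
$$P_v=\sum_iF_i[a,v]\,S_{-i}[a,v].$$
For $t\in J$, let $y_{i,t}=f_{i,t}\,S_{-i}[a,t]$. This is the probability that $i$ trains in round $t$ and no other training occurs in $[a,t]$. These events are disjoint, so $\sum_{i,t}y_{i,t}\le1$.

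We set $S_j=1$ and $F_j=0$ on empty intervals. The inequality $(1-z)(1-z')\ge1-z-z'$ for $z,z'\ge0$ gives $S_j[a,t]\,S_j[t+1,v]\ge S_j[a,v]$. Also $\sum_{t=a}^vf_{i,t}F_i[t+1,v]\le\frac12F_i[a,v]^2\le\frac12F_i[a,v]$. Therefore
$$\sum_{t=a}^vy_{i,t}\,S[t+1,v]\ \ge\ S_{-i}[a,v]\sum_{t=a}^vf_{i,t}\big(1-F_i[t+1,v]\big)\ \ge\ \tfrac12F_i[a,v]\,S_{-i}[a,v].$$
Summing over $i$ and $v$ and applying (9), we obtain
$$\sum_{v\in J}P_v\le2\sum_{i,t}y_{i,t}\sum_{v=t}^bS[t+1,v]\le2(1+2\kappa).\tag{10}$$

*Step 3: Counting the prizes.* Multiply (7) by $f_{i,t}$ and sum over $i$ and $t\in J$. By sparsity, a training in round $t\in[a,v]$ is that provider's last one up to $v$. So $\sum_i\sum_{t=a}^vf_{i,t}h_{i,v}(t)$ is the expected prize of round $v$ that goes to providers that trained in $[a,v]$. This equals $1-S[a,v]$. By (8), $\sum_iF_i[a,v]\,\pi_{i,v}\le P_v$. Hence
$$\sum_{v\in J}\big(1-S[a,v]-P_v\big)\le\kappa\sum_iF_i(J).$$
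Applying (9) with $t=a$, together with (10), completes the proof. ∎

**Proof of Lemma 4.** Put $K=(n+6)\kappa+2$, and define $m_{i,v}$ as in the previous proof. We use the following fact.

> (∗) Suppose that $v-s<D$ and that, with positive probability, the latest training up to $v$ among $i$'s rivals is in round $s-1$ or round $s$. Then $d_i(s,v)>0$.

Indeed, on that event, moving $i$'s last training from $s-1$ to $s$ raises its prize either from at most $\frac12$ to $1$, or from $0$ to at least $1/n$.

We argue by induction on the last round $b$ of the window. No quiet window ends in round $1$. Let $J=[a,b]$ be the longest quiet window ending at $b$, so that $a-1=\max_jm_{j,b}$. By induction, $[a,b-1]$ is either empty, or sparse and shorter than $K$. Hence $|J|<K+1<D$.

It suffices to show that $J$ is sparse. In that case $F_i(J)=1-S_i(J)<1$ for all $i$, so Lemma 3 gives $|J|<K$, and both properties pass to subwindows.

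Suppose instead that some scheme in provider $i$'s support trains twice in $J$. Since $[a,b-1]$ is sparse, this scheme trains in $J$ exactly in rounds $t$ and $b$, for some $t<b$. Let $t^-\le a-1$ be its last training before $t$.

*Step 1: Almost surely, no rival's last training up to $b$ lies in $[a-1,t]$.* Suppose that some rival's last training is in round $s\in[a-1,t]$ with positive probability. Independently, with positive probability, the other rivals do not train in $J$. Then $s$ is the latest training among all rivals. For $s'=\max\{s,a\}\le t$, fact (∗) gives $d_i(s',b)>0$. Also $S_i[s',b]>0$, because $J$ is quiet. By Lemma 2(a), $i$ trains at most once in $[s',b]$, a contradiction.

It follows that $m_{j,b}<a-1$ for all $j\ne i$, and hence that $m_{i,b}=a-1$.

*Step 2: Almost surely, no rival trains in $[a-1,t]$.* Fix $j\ne i$. By Step 1, with positive probability the latest training up to $b$ among $j$'s rivals is in round $a-1$. Since $b-(a-1)=|J|<D$, fact (∗) gives $d_j(a-1,b)>0$. Also $S_j[a-1,b]>0$, because $m_{j,b}<a-1$. By Lemma 2(a), $j$ trains at most once in $[a-1,b]$. A training of $j$ in $[a-1,t]$ would therefore be its last one up to $b$, which Step 1 excludes.

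*Step 3: The scheme is not a best response.* There are two cases.

Suppose first that, with positive probability, some rival trains in $[t^-,t]$. By Step 2 this training lies in $[t^-,a-2]$, so $t^-\le a-2$. Move $i$'s training from round $t$ to round $a-1$. In rounds $a-1,\dots,t-1$, provider $i$ now wins the whole prize, whereas its expected prize in round $a-1$ was previously below one. In each round $v\in[t,b-1]$, both schemes win the whole prize if no rival trains in $[t+1,v]$, and nothing otherwise. Here we use Step 2 and $|J|<D$. All other rounds and the cost are unchanged, so the move is strictly profitable.

Suppose instead that almost surely no rival trains in $[t^-,t]$. The window $I=[t^-+1,t-1]$ is empty or quiet, and it ends before $b$. By induction it is sparse and shorter than $K$. Only $i$ can train in it, so $\sum_jF_j(I)\le1$, and Lemma 3 gives $t-t^-\le7\kappa+3$. We also have $b-t\le b-a<K$. Hence every round $v\le b-1$ satisfies
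$$v-t^-\le(K-1)+(7\kappa+3)=(n+13)\kappa+4<D.$$
Delete the training in round $t$. In each round $v\in[t,b-1]$, provider $i$ still wins the whole prize exactly when no rival trains in $[t+1,v]$, and nothing otherwise. Its prizes are unchanged, and it saves $\kappa>0$.

In both cases a scheme in the support of $i$'s equilibrium strategy can be strictly improved. This contradiction shows that $J$ is sparse. ∎
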